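# Querying Incomplete Data under Keys: a Trichotomy for Certain Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Certain answers over databases with marked nulls and keys can be computed in Datalog for unions of conjunctive queries, and recursion is sometimes unavoidable. We classify, query by query, how much recursion is needed. We allow any number of nonempty keys per relation, and consider queries without constants. For a union of conjunctive queries on consistent databases, exactly one of three cases occurs. Certain answers have a rewriting as a union of conjunctive queries; or they are L-hard and have a Datalog rewriting that needs $O(\log^3 n)$ iterations; or they are P-complete, and every negation-free Datalog rewriting needs polynomially many iterations. For Boolean combinations of conjunctive queries on databases that may be inconsistent, we prove a corresponding division into first-order, NC and P-complete cases, with a decidable criterion.

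## 1 Introduction

A database with nulls stands for many complete databases, and the certain answers to a query are those that hold in all of them. Computing them is coNP-hard for first-order queries [AKG91]. For unions of conjunctive queries (UCQs) under keys, it suffices to chase the database and evaluate the query on the result [IL84, AHV95].

Gheerbrant, Libkin, Rogova and Sirangelo [GLRS23] extended tractability to Boolean combinations of conjunctive queries (BCCQs) under equality-generating dependencies, through a rewriting into Datalog with negation. They also gave a conjunctive query and a key that admit no first-order rewriting. That example needs only logarithmic space. They asked whether a weak fragment of Datalog always suffices, or whether some case is P-complete.

One P-complete case can be extracted from classical results. The chase with keys is a form of congruence closure [DST80]. Congruence closure is P-complete [Koz77], as are unification [DKM84] and subgroup membership in free groups [AM84], while some restricted versions are in NC [KR89]. These results concern the whole closure. They do not say what a given query costs, and the query matters.

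**Example 1.1.** Let $F$ and $G$ be binary relations whose first position is a key, and let $U,V$ be unary. Consider

$$Q_1=\exists x y\,\big(U(x)\wedge (F(y,x)\vee G(y,x))\big),\qquad Q_3=\exists x\,(U(x)\wedge V(x)),$$

$$Q_2=Q_3\vee\exists xyz\,(F(x,y)\wedge G(x,z)).$$

On consistent databases, $Q_1$ is its own rewriting. Certain answers to $Q_2$ are L-hard and in NC, and those to $Q_3$ are P-complete.

We show that these three behaviours are the only ones. For arbitrary sets of nonempty keys and queries without constants, we establish the following.

1. For a UCQ on consistent databases, certain answers are UCQ-rewritable, or L-hard and computable by $O(\log^3 n)$ iterations of a Datalog program, or P-complete (Theorem 5.2). The gap between polylogarithmically and polynomially many iterations needs no complexity assumption.
2. For a BCCQ on arbitrary databases, which is the semantics of [GLRS23], certain answers are first-order rewritable, or L-hard and in NC, or P-complete. One can decide which case holds (Theorem 5.3).
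3. A single keyed binary relation, as in the example of [GLRS23], keeps all BCCQs in L. Every other nontrivial set of keys makes $Q_3$ P-complete (Corollary 5.5).

There is no restriction on self-joins, arities or the number of keys per relation. Comparable classifications are known for simple chain programs [AP93], for ontology-mediated queries over $\mathcal{EL}$ [LS22], and for consistent answers to self-join-free queries [KW18]. None of them covers the identification of nulls by keys.

The proofs rest on one obstruction, which we call a *necklace*. It is a structure along which an equality can repeatedly branch and recombine. Section 3 shows that long necklaces simulate circuits. Section 4 shows that the chase is fast in parallel once certain values at the ends of long necklaces are split into separate occurrences. Section 5 combines the two facts. If the fast procedure misses an answer on even one database, then that database can be split so as to falsify the query, and a circuit can control whether the pieces are joined again.

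Several ingredients are borrowed. Computing conjunction by transitivity of equality goes back to [Koz77, DKM84]. Identifying paths with equal labels is Stallings' folding [Sta83]. The halving argument in Lemma 4.2 is the one behind the polynomial fringe property [UVG88]. The counting in Lemma 4.6 resembles the analysis of ambiguity in automata [WS91].

## 2 Preliminaries

### Incomplete databases and constraints

A database is a finite set of facts whose values are constants or marked nulls. Its size $n$ is the number of facts plus the number of values. We write $r[A]$ for the value of the fact $r$ at position $A$.

A *key* of a relation $R$ is a nonempty set $K$ of positions. It holds if $R$-facts that agree on $K$ are equal. We fix a schema and a set $\Sigma$ of keys. After removing redundant keys, we may assume that the keys of a relation are pairwise incomparable and that none contains all positions. A relation is *keyed* if it still has a key.

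A valuation $v$ replaces nulls by constants. It is *consistent* if $v(D)\models\Sigma$, and $D$ is consistent if it has such a valuation. A *model* is a database that satisfies $\Sigma$ when its nulls are read as distinct values. A *homomorphism* is a map on values that preserves facts. It need not fix constants.

The model $\mathrm{chase}(D)$ is obtained by repeatedly identifying, position by position, facts that agree on a key. Every homomorphism from $D$ to a model factors through it. The database $D$ is consistent if and only if the chase identifies no two constants.

### Query answering

All queries are without constants. As in [GLRS23], a tuple $\bar a$ of values of $D$ is a *certain answer* to $Q$ if $v(\bar a)\in Q(v(D))$ for every consistent $v$. Thus answers may contain nulls, and on an inconsistent database every tuple is certain. We study data complexity: $Q$ and $\Sigma$ are fixed, and the input is $(D,\bar a)$.

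For a UCQ $Q(\bar x)$, add unary relations $\mathit{Ans}_i$ without keys. Let $\hat D$ be $D$ together with the facts $\mathit{Ans}_i(a_i)$, and let $\hat Q=\exists\bar x\,(Q(\bar x)\wedge\bigwedge_i \mathit{Ans}_i(x_i))$. For consistent $D$,

$$\bar a \text{ is a certain answer to } Q \iff \mathrm{chase}(\hat D)\models\hat Q. \tag{1}$$

### Query languages and complexity classes

Datalog means Datalog without negation. A Datalog rewriting has *depth* $t(n)$ if, on databases of size at most $n$, it derives every answer within $t(n)$ iterations of its rules. Depth $O(\log^3 n)$ implies membership in $\mathrm{AC}^3\subseteq\mathrm{NC}$.

L-hardness is under first-order reductions, so it excludes first-order rewritings. P-hardness is under logspace reductions. We use the following results.

- Evaluating monotone circuits is P-complete [Gol77].
- Undirected reachability is L-hard [Imm99] and in L [Rei08].
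- For some $\delta>0$, there are functions of $m$ variables that have polynomial-size monotone circuits but need monotone depth $\Omega(m^\delta)$ with fan-in two [RM99].
- Satisfiability of monadic second-order sentences on finite labelled graphs of bounded treewidth is decidable [Cou90].
- Certain answers to a BCCQ are in P under keys. Without constraints they have a first-order rewriting, which may test whether a value is a null [GLRS23].

## 3 Complexity of the Chase

### 3.1 Letters and necklaces

If two facts agree on all positions of a key but one, an equality at the remaining position causes equalities at the positions outside the key. Letters record these transfers.

**Definition 3.1 (Letters).** A *port* is a pair $(R,A)$ of a relation and one of its positions. It is a *key port* if $\{A\}$ is a key of $R$. Two ports are *compatible* unless they are one and the same key port.

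A *letter* is a tuple $(R,K,B,A)$, where $K$ is a key of $R$, $B\in K$ and $A\notin K$. Its *entry* is $(R,B)$ and its *exit* is $(R,A)$. It is *unary* if $K=\{B\}$, and *composite* otherwise. It is *reversible* if its exit is a key port.

A word is unary, or reversible, if all its letters are. It is *reduced* if the exit of each letter is compatible with the entry of the next.

Since keys are incomparable, the entry of a composite letter is never a key port.

We describe databases by directed bipartite graphs with value vertices and fact vertices. A fact vertex carries a relation name, and its edges are labelled by distinct ports of that relation. Each edge places a value at a position, regardless of its direction. Positions without an edge receive fresh nulls.

**Definition 3.2 (Necklaces).** A *bead* consists of two directed paths, its *sides*, that share only their first vertex and their last vertex. Each side has at least three edges. A *cell* is a nonempty directed path starting at a value, followed by a bead, followed by a nonempty directed path ending at a value.

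A *$k$-necklace* is a series composition of $k$ cells such that:

- (N1) the edges at each value vertex have pairwise compatible ports;
- (N2) for each edge entering a fact at a position $B$, a key $K\ni B$ is chosen such that no position of $K\setminus\{B\}$ carries an edge; if the fact is an end of a bead, then $K=\{B\}$.

The last value is the *sink*, and the label of the last edge is the *last port*.

For instance, in the schema of Example 1.1, a path of two $F$-facts and a path of two $G$-facts with the same endpoints form a bead.

A sufficiently long necklace can be lengthened without creating new small patterns.

**Lemma 3.3.** For each $d$ one can compute $k$ with the following property. Every $k$-necklace $N$ can be written as a series composition $N_1CN_2$, where $C$ has at least one cell, such that for all $\ell\ge1$:

- $N[\ell]=N_1C^\ell N_2$ is a necklace;
- any $d$ facts of $N[\ell]$ map homomorphically into $N$, with the sink going to the sink.

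*Proof.* The *type* of a necklace consists of its last port and the set of databases with at most $d$ facts and one distinguished value that map into it, sending that value to the sink. Up to isomorphism there are finitely many types. Let $k$ exceed their number.

The type of a composition $N'C$ depends only on $C$ and the type of $N'$. Indeed, the image of any pattern splits at the unique value shared by the two parts. Two of the $k$ nonempty prefixes of $N$, say $N_1$ and $N_1C$, have the same type. Hence so do all $N_1C^\ell$, and $N[\ell]$ has the type of $N$. Equality of last ports gives (N1) at the new junctions. ∎

From now on $d$ is a fixed number, chosen in Section 5 according to the query, and $k$ is given by Lemma 3.3.

### 3.2 Simulating circuits

Write a necklace as $P_0O_1P_1\cdots O_bP_b$, with beads $O_i$ and paths $P_i$. A *lift* is specified by finite sets $J_0,\dots,J_b$ and partial injections $f_i,g_i$ from $J_{i-1}$ to $J_i$. It is built as follows.

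- For each $j\in J_i$, take a copy of $P_i$, called the *rail* $j$.
- Whenever $f_i(j)$ is defined, join the last vertex of rail $j$ to the first vertex of rail $f_i(j)$ by a copy of the first side of $O_i$. Do the same for $g_i$ and the second side.
- For a fact vertex entered at $B$ with chosen key $K$, let all its copies share their values on $K\setminus\{B\}$. Fill the remaining empty positions with fresh nulls.

A lift maps homomorphically to the necklace.

**Lemma 3.4.** Every lift is a model. If the first vertices of two copies of the same path $P_i$, or of the same side, are identified, then the chase identifies their last vertices.

*Proof.* Since $f_i$ and $g_i$ are partial injections, no vertex meets two copies of the same edge. So two copies of one fact vertex agree only on $K\setminus\{B\}$, which contains no key.

Consider copies of two different fact vertices of the same relation. They agree on at most one position, because the necklace has no undirected cycle of length at most four. By (N1), that position is not a key. Thus the lift is a model.

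For the second assertion, follow the two copies. Once their values at an entry $B$ are equal, the next two facts agree on the chosen key and are identified. ∎

**Proposition 3.5.** Fix a $k$-necklace $N$ and a number $m\ge2$. From a monotone circuit and an input for it, one can build in logarithmic space a database $Z$ of nulls, with distinct *outputs* $z_1,\dots,z_m$, such that:

1. if the circuit accepts, the chase of $Z$ identifies all outputs;
2. if it rejects, $Z$ maps homomorphically to a model $Z^*$ in which each output occurs exactly once, at the last port of $N$, and different outputs occur in different facts. Moreover, any $d$ facts of $Z^*$ map into $N$ with the outputs going to the sink.

For a fixed circuit, each input bit only controls the presence of one fact.

*Proof.* We build a lift of $N[\ell]$, for polynomially large $\ell$. A *wire* is an ordered pair of elements of one set $J_i$. The set $J_0$ consists of disjoint wires, one per input. Each bead performs at most one of the following operations, and $f_i$ carries all other wires over unchanged.

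- *Copy of $w$.* The map $f_i$ carries $w$ over, and $g_i$ sends it to a new wire.
- *Series of $w,w'$.* The map $f_i$ sends $w$ to $(a,c)$, and $g_i$ sends $w'$ to $(c,b)$. The result is the wire $(a,b)$. The element $c$ is not carried further.
- *Parallel of $w,w'$.* The maps $f_i$ and $g_i$ send $w$ and $w'$, respectively, to the same new wire.

An AND gate is the series of copies of its two inputs. For an OR gate with inputs $x,y$, let $x'$ be the series of two copies of $x$, and $y'$ the series of two copies of $y$. The gate is the parallel of $x'$ and $y'$.

The last set is $J_b=\{1,\dots,m\}$. We make $m-1$ copies of the wire of the output gate. The $j$-th copy is sent to $(j,j+1)$, by $f_b$ if $j$ is odd and by $g_b$ otherwise. The outputs are the ends of the last rails.

To obtain $Z$, identify the first values of the two rails of every input wire. For each false input, delete the first fact of its second rail.

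By Lemma 3.4 and transitivity, the chase identifies the two rails of every true gate. This proves (1).

Suppose now that the circuit rejects. Give each wire the truth value of its gate, and give the intermediate wires $x',y'$ of an OR gate the value of that OR gate. Let $E_i$ be the equivalence on $J_i$ that identifies the two elements of each true wire. At a series operation, it also identifies $a$ with $c$ if $w$ is true, and $c$ with $b$ if $w'$ is true. We claim that, for $h\in\{f_i,g_i\}$ and $j,j'$ in the domain of $h$,

$$j\mathrel{E_{i-1}}j'\iff h(j)\mathrel{E_i}h(j').$$

In a copy or parallel operation, all the wires involved have the same truth value. In a series operation, it never happens that exactly two of $w$, $w'$ and the result are true, so transitivity adds nothing. At the last bead all wires involved are false, and $E_b$ is equality. This proves the claim.

Hence $f_i$ and $g_i$ induce partial injections between the sets $J_i/E_i$. The lift $Z^*$ that they define is a model by Lemma 3.4. The database $Z$ maps to it, sending the first value of each input to the start of that input's first rail. The outputs end distinct rails of $Z^*$. Finally, $Z^*$ maps to $N[\ell]$, so Lemma 3.3 gives the last assertion of (2). ∎

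## 4 Query Rewritings of Small Depth

### 4.1 A Datalog program for the chase

Given $D$, form a directed graph on pairs of values. For every letter $(R,K,B,A)$ and all $R$-facts $r,r'$ that agree on $K\setminus\{B\}$, put an edge

$$(r[B],r'[B])\longrightarrow(r[A],r'[A]).$$

Let $D^+$ be the quotient of $D$ that identifies every pair reachable from a pair $(c,c)$. We call this one *round*, and put $D_0=D$ and $D_{t+1}=D_t^+$. Every identification made by a round is also made by the chase.

Rounds are simulated by the following program. It has one instance of the fourth rule for each letter, and $\mathit{Dom}$ denotes the set of values.

$$
\begin{aligned}
\mathit{Eq}(x,x)&\leftarrow \mathit{Dom}(x)\\
\mathit{Eq}(x,y)&\leftarrow \mathit{Eq}(y,x)\\
\mathit{Eq}(x,z)&\leftarrow \mathit{Eq}(x,y),\ \mathit{Eq}(y,z)\\
\mathit{Imp}(x,y,u_A,v_A)&\leftarrow R(\bar u),\ R(\bar v),\ \mathit{Eq}(x,u_B),\ \mathit{Eq}(y,v_B),\ \textstyle\bigwedge_{C\in K\setminus\{B\}}\mathit{Eq}(u_C,v_C)\\
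\mathit{Imp}(x,y,x'',y'')&\leftarrow \mathit{Imp}(x,y,x',y'),\ \mathit{Imp}(x',y',x'',y'')\\
\mathit{Eq}(x,y)&\leftarrow \mathit{Imp}(z,z,x,y)
\end{aligned}
$$

The relation $\mathit{Eq}$ only contains pairs identified by the chase. The fifth rule doubles path lengths, so after $O((t+1)\log n)$ iterations $\mathit{Eq}$ contains all pairs identified in $D_t$.

For a UCQ $Q$, let $\Pi_Q$ extend this program by rules that evaluate $Q$ modulo $\mathit{Eq}$. That is, the occurrences of each variable, including those in the head, are renamed apart and joined by $\mathit{Eq}$-atoms. By (1), $\Pi_Q$ is a rewriting on consistent databases.

### 4.2 A normal form for derivations

A *step* is a tuple $(r,r',K,A)$, where $r,r'$ are facts of one relation $R$, $K$ is a key of $R$, and $A\notin K$. Its left and right ends are $r[A]$ and $r'[A]$, and its exit is $(R,A)$.

A *chain* from $a$ to $b$ is a sequence of steps that starts at $a$, finishes at $b$, and in which the right end of each step is the left end of the next. It may be empty if $a=b$. A *derivation* of $a=b$ is such a chain in which every step $(r,r',K,A)$ carries, for each $B\in K$, a derivation of $r[B]=r'[B]$. Derivations are finite.

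Each chain of a derivation has an *address*. The top chain has the empty address. If a step $(r,r',K,A)$ lies in a chain with address $\alpha$, then its subchain at $B$ has address $(R,K,B,A)\,\alpha$. A derivation is *reduced* if all its addresses are reduced words.

We organize the chase of a database $G$ as a sequence of *merges*, maintaining an equivalence $\sim$ on its values. A merge chooses a key $K$ and a maximal group of facts whose $K$-values are position-wise equivalent. The group must contain two facts that are not yet equivalent at all positions. The merge makes all facts of the group equivalent at all positions. There are at most as many merges as facts.

**Lemma 4.1.** If $a\sim b$ after $i$ merges, then $a=b$ has a reduced derivation in $G$ with addresses of length at most $i$. In each of its steps $(r,r',K,A)$, the facts $r,r'$ belong to a group already merged using $K$.

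*Proof.* We use induction on $i$. Derivations can be concatenated and reversed. So it suffices to treat $r[A]$ and $r'[A]$, where $r,r'$ are in the last group, merged using $K$, and $A\notin K$. If $|K|\geq 2$, take the single step $(r,r',K,A)$ with the derivations given by induction. Its entries are not key ports, so the result is reduced.

Suppose $K=\{B\}$. Take the derivation of $r[B]=r'[B]$ given by induction, and cut its top chain at the steps with exit $(R,B)$. The facts of these steps belong to the last group, by maximality.

Replace each such step $(s,s',K',B)$ as follows. If $A\notin K'$, use $(s,s',K',A)$ with the same subderivations. If $A\in K'$, use its subderivation at $A$.

Each remaining segment connects the $B$-values of two facts $t,t'$ of the group, and has no step with exit $(R,B)$. Place it below a new step $(t,t',\{B\},A)$. The result is a reduced derivation of $r[A]=r'[A]$, and the maximal length of an address has grown by at most one. ∎

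### 4.3 Derivations that need few rounds

A step, chain or derivation is *settled* in $D_t$ if its two ends are equal there. A derivation in $D$ maps to one in $D_t$, from which settled steps can be deleted. Throughout this subsection, $D$ has size at most $n$, and $p\ge n\ge2$.

**Lemma 4.2.** A derivation with at most $p$ distinct addresses, all unary, is settled after $O(\log p)$ rounds.

*Proof.* Traverse the derivation from left to right, recording configurations of the form (value, address). Consecutive configurations are related by a move

$$(r[A],\alpha)\longleftrightarrow\big(r[B],\,(R,\{B\},B,A)\,\alpha\big). \tag{2}$$

Conversely, any sequence of such moves between two configurations with empty address yields a derivation: match each move that adds a letter with the move that removes it. By cutting out repeated configurations, we may therefore assume that there are fewer than $np$ steps.

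We show that a step whose subtree has fewer than $2^j$ steps is settled after $j$ rounds. This is vacuous for $j=0$. Consider a step with fewer than $2^{j+1}$ steps in its subtree. Starting from it, repeatedly pass to the unique child with at least $2^j$ steps, as long as there is one.

After $j$ rounds, all other children of steps on this path are settled. The two $B$-values of each step on the path are then the ends of the next step, and those of the last step are equal. One more round settles the whole path. ∎

Reversible letters may be composite, so they need a different argument.

**Lemma 4.3.** A derivation with at most $p$ distinct addresses, all reversible and of length at most $n$, is settled after $O(\log p\log n)$ rounds.

*Proof.* The *weight* of an address $\alpha$ is the number of addresses that have $\alpha$ as a suffix. Assume that all chains whose address has weight below $2^j$ are settled. It suffices to show that $O(\log n)$ further rounds settle any chain $C$ whose address $\alpha_0$ has weight below $2^{j+1}$.

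Let $\alpha_{i+1}=(R_i,K_i,B_i,A_i)\,\alpha_i$ be the one-letter extension of $\alpha_i$ of weight at least $2^j$, as long as one exists. It is unique. Consider a step in a chain with address $\alpha_i$. Unless its relation, key and exit position are $R_i,K_i,A_i$, all its subchains are settled. After one round, we can delete it. In every remaining step, the two facts agree on $K_i\setminus\{B_i\}$.

Let $L_0$ consist of $C$. Let $L_{i+1}$ list, from left to right, the subchains at $B_i$ of the steps in $L_i$. A *seam* of $L_i$ is the pair formed by the right end of one of its chains and the left end of the next.

Take two consecutive steps in $L_i$, with facts $r,r'$ and $s,s'$. The values $r'[A_i]$ and $s[A_i]$ are connected by zero or more seams of $L_i$. Since $\{A_i\}$ is a key, the seam $(r'[B_i],s[B_i])$ of $L_{i+1}$ follows from these by the step $(r',s,\{A_i\},B_i)$. Inductively, every seam has a derivation whose addresses are suffixes of one unary word of length at most $n$. By Lemma 4.2, all seams are settled after $O(\log n)$ rounds. After one more round, $r'=s$ for all consecutive steps.

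Now the first and last facts of $L_i$ agree on $K_i\setminus\{B_i\}$. Their $A_i$-values are the two outer ends of $L_i$, and their $B_i$-values are the outer ends of $L_{i+1}$. At the first level without steps, the outer ends are equal. One final round settles $C$. ∎

Call a word *simple* if it is a reversible word followed by a unary word, either of which may be empty. Factors of simple words are simple. Let $\mathrm{alt}(w)$ be the largest number of disjoint factors of $w$ that are not simple.

**Lemma 4.4.** Suppose that all addresses of a derivation have length at most $n$ and satisfy $\mathrm{alt}\le c$. Suppose also that at most $p$ unary or reversible words occur as factors of addresses. Then the derivation is settled after $O((c+1)\log p\log n)$ rounds.

*Proof.* We use induction on $c$. Call a chain *upper* if its address is unary, and *middle* if its address is simple but not unary. Call it *lower* if its address is not simple but that of its parent chain is.

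If $c=0$, there are no lower chains. Otherwise, the derivation headed by a lower chain has addresses with $\mathrm{alt}\le c-1$. So all lower chains are settled first, by induction.

In a middle chain, a step whose exit is not a key port has only lower subchains. One round settles these steps, and we delete them. Each middle chain now heads a derivation with reversible addresses, which Lemma 4.3 settles.

In an upper chain, a step whose key has several positions has only middle or lower subchains. One round settles these steps too. What remains has unary addresses, and Lemma 4.2 applies. ∎

### 4.4 Splitting hard values

**Definition 4.5 (Hard values).** A value $y$ of a database is *hard* if two $k$-necklaces with compatible last ports map into the database with their sinks going to $y$.

The two necklaces may coincide. In particular, one necklace suffices if its last port is not a key port.

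A *walk* in a database $S$, labelled by letters $(R_i,K_i,B_i,A_i)$, is a sequence $v_0,r_1,v_1,\dots,r_m,v_m$ in which $r_i$ is an $R_i$-fact with $r_i[B_i]=v_{i-1}$ and $r_i[A_i]=v_i$. The walk is *free* if its word is reduced and none of the values $v_i$, or $r_i[C]$ with $C\in K_i$, has a hard image in $S^+$.

**Lemma 4.6.** Let $S$ have size at most $n$.

1. The word of every free walk has $\mathrm{alt}\le 4k$.
2. Only $n^{O(k)}$ unary or reversible words of length at most $n$ label free walks.

*Proof.* (1) A word that is not simple contains a composite letter and an irreversible letter. Suppose that the walk has $4k+1$ consecutive factors that are not simple.

In each of the first $k$ groups of four factors, choose a composite letter in the second factor and an irreversible letter in the third. Double the path from the entry value of the former to the exit value of the latter. The first and last ports of this path are not key ports, so the two copies form a bead satisfying (N1) and (N2).

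End the resulting $k$-necklace at the exit of an irreversible letter in the last factor. It maps onto the walk and makes that exit value hard, a contradiction.

(2) *Unary words.* Call a free unary walk *ambiguous* if some free unary walk has the same end values, length, first letter and last letter, but a different word.

Let $W_1W_2W_3$ be consecutive ambiguous pieces of a free unary walk. We turn them into a cell. Choose alternatives $W_1',W_2'$, and compare the free walks $W_1W_2$ and $W_1'W_2'$ edge by edge. Each letter contributes two edges.

Let $i$ be the first index at which the ports differ. Let $j$ be the last index at which the ports differ, or at which both edges enter a value through a port that is not a key port. Then $i$ lies in the first piece after its first letter, and $j$ lies in the second piece after its first letter.

Before edge $i$, both walks start at the same value and enter facts through the same key ports. Hence the vertices at which edge $i$ starts coincide in $S^+$. After edge $j$, the same is true of the walks read backwards, so the vertices at which edge $j$ ends also coincide in $S^+$.

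The two segments from edge $i$ to edge $j$ thus describe a bead that maps into $S^+$. With the rest of $W_1W_2W_3$ it forms a cell. Reducedness and the choice of $i,j$ give distinct ports at facts and compatible ports at values. All letters are unary, so (N2) holds.

Now suppose that a free unary walk has $6k$ consecutive ambiguous pieces. We obtain a $2k$-necklace that maps into $S^+$, with no value vertex going to a hard value. Let $y$ be the value after its first $k$ cells. There are two cases.

- Some edge of the last $k$ cells enters a value through a port that is not a key port. Extend the first $k$ cells by a directed path from $y$ that ends with this edge. The image of that value is hard.
- All edges of the last $k$ cells carry key ports. Reversing these edges gives a second $k$-necklace with sink $y$. By (N1) its last port is compatible with that of the first $k$ cells, so the image of $y$ is hard.

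Both cases are impossible.

Now cut a free unary walk into pieces by repeatedly removing its shortest ambiguous prefix. This leaves at most $6k$ pieces, each an unambiguous walk followed by at most one letter. The word of an unambiguous walk is determined by its end values, its length, and its first and last letters. So there are $O(n^3)$ choices per piece, and $n^{O(k)}$ words in all.

*Reversible words.* A free walk uses no composite letter of a relation that has two keys with several positions. To see this, suppose it uses such a key $K$ at a fact $r$, and let $K'$ be another. Choose $C\in K\setminus K'$ and $C'\in K'\setminus K$. The letters $(R,K,C,C')$ and $(R,K',C',C)$ are composite and irreversible. Alternating them gives arbitrarily long reduced walks inside $r$ that end at $r[C]$. The construction in (1) then makes $r[C]$ hard, contrary to freeness.

So the letters of free walks are determined by their entries and exits. Read a free reversible walk backwards, replacing $(R,K,B,A)$ by $(R,\{A\},A,B)$. This gives a free unary walk whose word determines the original word, and the previous bound applies. ∎

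We can now show that hard values are the only obstacle to a fast chase.

**Proposition 4.7.** There is a function $T(n)=O(\log^2 n)$ with the following property. Let $D$ have size $n$, and let $S=D_{T(n)}$. Obtain $G$ from $D$ by *splitting* every value whose image in $S^+$ is hard, that is, by replacing each of its occurrences with a different fresh null. Then:

1. the natural homomorphism $G\to S$ factors through $\mathrm{chase}(G)$;
2. the image of each fresh null has exactly one occurrence in $\mathrm{chase}(G)$.

In particular, if no $k$-necklace maps into $S^+$, then $S=\mathrm{chase}(D)$.

*Proof.* Let $T(n)-1$ be the bound of Lemma 4.4 for $c=4k$ and for the polynomial $p$ from Lemma 4.6. This choice does not depend on $S$. We show, by induction along a sequence of merges of $G$, that $\sim$-equivalent values have the same image in $S$.

The induction hypothesis implies that a fresh null is equivalent only to fresh nulls. Call two facts *linked* if they are connected through groups already merged. Each fresh null occurs once in $G$, so if $r[A]$ is fresh, its class is

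$$\{s[A] : s \text{ is linked to } r\}. \tag{3}$$

Consider the next merge, with key $K$. If one of its $K$-values were fresh, (3) would show that all facts in its group are already linked, which is impossible. So its $K$-values were not split. The same holds for all earlier merges.

Let $r,r'$ be in this group and let $B\in K$. Take the derivation of $r[B]=r'[B]$ from Lemma 4.1. Each of its chains lies in one $\sim$-class, and so maps to one value of $S$. That class contains a key value of the current merge or of an earlier one. Hence every address labels a free walk in $S$ of length at most $n$.

By Lemmas 4.6 and 4.4, the image of this derivation in $D$ is settled after $T(n)-1$ rounds. This holds for all $B\in K$, so $r$ and $r'$ have the same image in $S$. The induction is complete, and the first assertion follows. The second follows from (3). If there are no hard values, then $G=D$, which gives the last one. ∎

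## 5 Complexity of Certain Answers

### 5.1 First-order rewritings

We first separate the rewritable UCQs from the L-hard ones. Fix a key $K$ of $R$ and a position $A\notin K$. Given an undirected graph, its *encoding at $(R,A)$* has a null for each vertex and two $R$-facts for each edge. These two facts have the endpoints of the edge at position $A$, share fresh nulls on $K$, and have fresh nulls elsewhere. The chase identifies any two connected vertices. Each connected component maps homomorphically onto a single $R$-fact.

**Proposition 5.1.** For every UCQ $Q$, certain answers on consistent databases either have a UCQ rewriting or are L-hard. It is decidable which case holds.

*Proof.* A *bridge* from $c_0$ to $c_s$ is given by a sequence $\pi_1,\dots,\pi_s$ of distinct exits of letters. It has new values $c_1,\dots,c_{s-1}$. For each $i$, it has one fact with $c_{i-1}$ at port $\pi_i$ and another with $c_i$ at that port, with fresh nulls elsewhere.

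Take a disjunct of $\hat Q$, and give each occurrence of a variable its own null. For each pair of consecutive occurrences of a variable, either identify them or add a bridge between them. This yields a finite, computable set $\mathcal I$ of databases.

If $\mathrm{chase}(\hat D)\models\hat Q$, then some $I\in\mathcal I$ maps into $\hat D$. Indeed, lift the atoms of a match to facts of $\hat D$. Two occurrences of a variable then have equal values, or values joined by a chain of steps. The exits of these steps give a bridge, once the parts between repeated exits are skipped.

If the chase of every $I\in\mathcal I$ satisfies $\hat Q$, the converse holds too. Then $\mathcal I$, read as a UCQ, is a rewriting.

Otherwise fix $I\in\mathcal I$ whose chase falsifies $\hat Q$. Given a graph with vertices $u\neq v$, add its encoding at every port $\pi_i$ of every bridge of $I$, identifying $u$ with $c_{i-1}$ and $v$ with $c_i$. If $u$ and $v$ are connected, the chase identifies the ends of all bridges and satisfies $\hat Q$. If they are not, the database maps back to $I$: send the component of $u$ to the bridge fact at $c_{i-1}$, and all other components to the bridge fact at $c_i$. So its chase falsifies $\hat Q$. The database contains only nulls, and is therefore consistent. ∎

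### 5.2 Unions of conjunctive queries

**Theorem 5.2 (Trichotomy for UCQs).** Let $\Sigma$ be a set of nonempty keys and $Q$ a UCQ without constants. Exactly one of the following holds for certain answers to $Q$ on consistent databases.

1. They have a UCQ rewriting.
2. They are L-hard and have a Datalog rewriting of depth $O(\log^3 n)$, so they are in NC.
3. They are P-complete, and for some $\varepsilon>0$ they have no Datalog rewriting of depth $O(n^\varepsilon)$.

*Proof.* Let $d$ be the largest number of atoms in a disjunct of $\hat Q$, and take $T$ from Proposition 4.7.

Suppose first that $\mathrm{chase}(\hat D)\models\hat Q$ implies $\hat D_{T(n)+1}\models\hat Q$ for every $\hat D$, where $n$ is its size. Then $\Pi_Q$ has depth $O(\log^3 n)$, and Proposition 5.1 gives case 1 or case 2.

Otherwise, fix a database $\hat D$ for which the implication fails. Let $S$ and $G$ be obtained from it as in Proposition 4.7, and let $M=\mathrm{chase}(G)$. Then $M$ maps to $S^+$, and $S^+\not\models\hat Q$.

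For each hard value $y$ of $S^+$, fix two witnessing necklaces $N_y^1,N_y^2$, with compatible last ports $\pi_y^1,\pi_y^2$. Every value of $M$ that maps to $y$ has exactly one occurrence. The port of this occurrence is compatible with at least one of $\pi_y^1,\pi_y^2$. Choose such an index $i$, and place the value in a set $Y_y^i$. Finally, add one new null to both $Y_y^1$ and $Y_y^2$.

Now take a monotone circuit with an input. For each set $Y_y^i$ with at least two elements, apply Proposition 3.5 to this circuit and to $N_y^i$, using the elements of $Y_y^i$ as outputs. Attach all these databases to $M$, keeping them disjoint apart from their outputs. Call the result $E$. We take all its values to be nulls, so it is consistent. It has exactly one fact in each $\mathit{Ans}_i$.

*If the circuit accepts*, the chase identifies all elements of each $Y_y^i$. Through the shared null, it identifies all values of $M$ that map to $y$. In particular, it reunites the occurrences of every split value of $\hat D$. So $\hat D$ maps into $\mathrm{chase}(E)$, and $\mathrm{chase}(E)\models\hat Q$.

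*If the circuit rejects*, replace each attached database $Z$ by $Z^*$, obtaining $E^*$. Each of its parts is a model. Two facts from different parts agree on at most one position, which holds an output. The choice of the sets $Y_y^i$ ensures that this position is not a key. So $E^*$ is a model, and $\mathrm{chase}(E)$ maps into it.

Any $d$ facts of $E^*$ map into $S^+$. For those in $M$, use the natural map. For those in a part $Z^*$, use Proposition 3.5 and the map $N_y^i\to S^+$. These maps agree on the outputs, which all go to $y$. Hence $E^*\not\models\hat Q$, and so $\mathrm{chase}(E)\not\models\hat Q$.

The database $M$ and the necklaces are fixed, so this is a logspace reduction. By (1), certain answers are P-complete.

For the depth bound, apply the reduction to circuits for the functions of [RM99]. Each input bit controls the presence of a fixed set of facts, in a database whose size $n$ is polynomial in the number of bits. Grounding a Datalog rewriting of depth $t(n)$ gives a monotone circuit of depth $O(t(n)\log n)$ for the same function. This excludes $t(n)=O(n^\varepsilon)$ for sufficiently small $\varepsilon>0$.

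The depth bound separates case 3 from the others, and L-hardness separates case 2 from case 1. ∎

### 5.3 Boolean combinations of conjunctive queries

We now allow inconsistent databases. A *countermodel* of a BCCQ $Q$ is a model $M$ with a tuple $\bar a$ of its values such that $\bar a\notin Q(M)$. Let $d$ be the largest number of atoms in a conjunctive query occurring in $Q$, and let $k$ be given by Lemma 3.3.

**Theorem 5.3 (Trichotomy for BCCQs).** Let $\Sigma$ be a set of nonempty keys and $Q$ a BCCQ without constants. Consider certain answers to $Q$ on arbitrary databases.

1. If no countermodel contains a fact of a keyed relation, they have a first-order rewriting.
2. If some countermodel contains such a fact, but no $k$-necklace maps into a countermodel, they are L-hard and in $\mathrm{AC}^3$.
3. If a $k$-necklace maps into a countermodel, they are P-complete.

Given $Q$ and $\Sigma$, it is decidable which condition holds.

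*Proof.* In case 1, every tuple is certain as soon as $D$ has a fact of a keyed relation. On all other databases $\Sigma$ is irrelevant, and we use the first-order rewriting of [GLRS23].

*Lower bounds.* Let $(M,\bar a)$ be a countermodel, and let $M'$ be a model any $d$ facts of which map into $M$. The disjoint union $M\sqcup M'$ is a model, because keys are nonempty. At $\bar a$, it satisfies the same conjunctive queries with at most $d$ atoms as $M$. It is therefore a countermodel.

Take the values of $M$ to be constants. In case 3, add a disjoint copy of the database $Z$ of Proposition 3.5, with two outputs that are distinct new constants. If the circuit accepts, the database is inconsistent and $\bar a$ is certain. If it rejects, the homomorphism $Z\to Z^*$ gives a consistent valuation whose image is a countermodel.

In case 2, add instead the encoding of a graph in a keyed relation that is nonempty in $M$, and make two vertices $u,v$ distinct new constants. If they are connected, the database is inconsistent. Otherwise, collapsing the components to disjoint single facts gives a countermodel.

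*Upper bound in case 2.* Write $\neg Q$ as a disjunction of formulas

$$q_0\wedge\neg q_1\wedge\dots\wedge\neg q_m \tag{4}$$

with conjunctive queries $q_j$. Since answers range over the active domain, we may assume that all free variables occur in relational atoms of $q_0$.

In parallel, try every such formula and every assignment of facts of $D$ to the atoms of $q_0$. Let $D'$ be the quotient of $D$ by the equalities that make this assignment a match for $\bar a$. Run $T(n)$ rounds on $D'$. Report that $\bar a$ is not certain if the result is a model, identifies no two constants, and falsifies $Q$ at the image of $\bar a$. This procedure is in $\mathrm{AC}^3$, and any such result gives a valuation refuting certainty.

Conversely, suppose that $v(D)$ is a countermodel at $v(\bar a)$, satisfying (4). Lift its match of $q_0$ to facts of $D$. The corresponding $D'$ maps to $v(D)$, as does each $D'_t$. Hence no $k$-necklace maps into any $D'_t$, and by Proposition 4.7 the procedure computes $\mathrm{chase}(D')$. This model satisfies $q_0$. It maps to $v(D)$ by a map fixing constants, so it identifies no two constants and falsifies $q_1,\dots,q_m$. The procedure therefore reports it.

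*Decidability.* Regard $q_0$ as a database with a distinguished tuple. A model $N$ maps into a countermodel if and only if, for some formula (4), the model $\mathrm{chase}(q_0)\sqcup N$ falsifies $q_1,\dots,q_m$ at that tuple. Indeed, such a union is itself a countermodel. Conversely, the union maps into every countermodel that satisfies (4) and receives $N$.

For condition 1, test a single fact with distinct values for each keyed relation. For condition 3, the test is first-order in the labelled graph of $N$. The $k$-necklaces have treewidth two and form a class definable in monadic second-order logic. So the existence of one that passes the test is decidable. ∎

**Example 5.4.** In Example 1.1, a value that the chase identifies with another already occurs in the second position of $F$ or $G$. So $Q_1$ is its own rewriting. Every bead over $F,G$ starts at a value with both an $F$-edge and a $G$-edge. Hence a database that falsifies $Q_2$ has no hard values, and Proposition 4.7 puts $Q_2$ in NC. An $F$-bridge between a $U$-value and a $V$-value shows that it is L-hard.

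The treatment of inconsistent databases can change the complexity. Replace $G$ by a ternary relation $R$ whose first two positions form its key. Let $Q$ say that $Q_3$ holds, or that some value in the third position of $R$ also occurs in $U$, $V$ or $F$. If the second alternative fails, identifications caused by $R$ cannot affect $U,V,F$. On consistent databases, only the chase of $F$ then matters, and it is in L by the next proof. On arbitrary databases $Q$ is P-complete, because a necklace of $R$-facts is a countermodel.

**Corollary 5.5.** Let $\Sigma$ be a set of nonempty keys with at least one keyed relation. If there is just one keyed relation and it is binary, certain answers to every BCCQ without constants are in L. Otherwise, for new unary relations $U,V$, certain answers to $\exists x\,(U(x)\wedge V(x))$ are P-complete, already on consistent databases.

*Proof.* In the first case, every reduced word is a power of a single unary letter. By Lemma 4.1, only $O(n)$ addresses are needed. The moves (2) on these addresses form an undirected graph that can be built in logarithmic space. The chase identifies two values exactly when their configurations with empty address are connected. So the chase is computable in L, and can replace the rounds in the algorithm of Theorem 5.3.

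In the second case, we find a letter $\lambda$ and a bead as follows.

- If a keyed relation has no key port, let $\lambda$ be one of its letters. Use $\lambda\lambda$ for both sides.
- If two relations have key ports, take unary letters $\lambda,\mu$, one from each. Use the sides $\lambda\lambda$ and $\mu\mu$.
- Otherwise, a relation of arity at least three has a key port. Take unary letters $\lambda,\mu$ with this entry and different exits. Use $\lambda\lambda$ and $\mu\mu$, sharing their first fact.

Connecting such beads by copies of $\lambda$ gives necklaces of every length. Apply Proposition 3.5 with $m=2$, and add the facts $U(z_1)$ and $V(z_2)$. ∎

## 6 Future work

Our upper bound in the middle case is $\mathrm{AC}^3$, and we do not know whether every query in that case is in L. For UCQs on consistent databases, Proposition 5.1 decides the first case of Theorem 5.2, but we have not shown that the other two can be distinguished effectively.

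The results cover keys, and hence functional dependencies in Boyce–Codd normal form with nonempty left-hand sides. They do not cover arbitrary functional dependencies. There, two facts can be forced to share several values without becoming equal, so the chase may reunite split values and use them again. Extending Proposition 4.7 to that setting is a natural next step.
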